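\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\hull}{hull}

\title{The Cost of Reducing List Learning to Multiclass Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charikar and Pabbaraju proved that a class is $k$-list PAC learnable exactly when its $k$-DS dimension is finite. The simplest reason for a class to be list learnable is that each of its samples can be split among a few hypotheses from a class that is learnable in the ordinary sense.

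We ask how far their characterization can be strengthened in this direction: how many such hypotheses does it take to cover $n$ examples?

We determine the exponent. For every $k\ge2$ and every $k$-DS dimension $d\ge1$, the worst-case answer is $n^{d/(2d+1)}$, up to a factor $n^{\varepsilon}$, when the covering class may be drawn at random independently of the sample. The exponent depends on the dimension but not on the list size. Without randomness almost nothing can be saved: already for $d=1$, the worst-case answer is $\Theta(n/\log n)$.
\end{abstract}

\section{Introduction}

In multiclass PAC learning, a learner predicts one label for each test point. Brukhim, Carmon, Dinur, Moran and Yehudayoff \cite{BCDMY} showed that this is possible precisely for the classes whose \emph{DS dimension} \cite{DS} is finite. A \emph{$k$-list learner} may predict $k$ labels. Charikar and Pabbaraju \cite{CP} introduced the \emph{$k$-DS dimension} and proved that its finiteness characterizes this task. Their sample complexity bounds have since been made tight, up to logarithms in the agnostic case \cite{HMMS,Pab26}.

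These results do not tell us what list learnable classes look like. The standard examples are built from learnable ones. Every function in $\{1,2\}^{\mathbb N}$ switches between two constant functions, and the motivating example of \cite{CP} has the same form (Example~\ref{ex:cp}). In general, suppose that every sample from a class can be split into $r$ parts, each consistent with one fixed learnable class. We can compress each part with the scheme of \cite{BCDMY} and output all $r$ reconstructions. This is a list compression scheme, and so it gives an $r$-list learner. A converse would strengthen the characterization of \cite{CP} to a structure theorem. In a neighboring model the converse is true: a countable collection of languages is $k$-list identifiable in the limit if and only if it is a union of $k$ identifiable collections \cite{CPT}.

How much of such a structure theorem holds in the PAC model? A sample of size $n$ can always be split into $n$ parts, so the question is how slowly the number of parts can grow. We show that finite $k$-DS dimension always brings it below $\sqrt n$, and we find the best possible exponent for each value of the dimension.

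\section{Overview of results}

Let $S$ be a sample and let $\cG$ be a class on the same domain, possibly with additional labels. Write $\cov(S,\cG)$ for the least $r$ such that some $g_1,\dots,g_r\in\cG$ satisfy
\[
y\in\{g_1(x),\dots,g_r(x)\}\qquad\text{for all }(x,y)\in S.
\]
Write $\agr(S,\cG)$ for the largest number of examples of $S$ on which a single $g\in\cG$ is correct. Clearly $\cov(S,\cG)\ge|S|/\agr(S,\cG)$. Given a class $\cH$ of $k$-DS dimension $d$, we may design any learnable $\cG$, and we consider two questions.
\begin{enumerate}
\item \emph{How small can $\cov(S,\cG)$ be made for $\cH$-realizable samples $S$ of size $n$?}
\item \emph{Does it help to choose $\cG$ at random, as a randomized reduction would?}
\end{enumerate}
Our main result is that, with randomness, the optimal exponent of $n$ is
\[
\alpha=\frac{d}{2d+1},
\]
which takes the values $1/3,\,2/5,\,3/7,\dots$ for $d=1,2,3,\dots$. The lower bound applies to all $\cG$ of finite Natarajan dimension, a family that includes every learnable class. Let $w(n)=(\log n)^{\log\log n}=n^{o(1)}$.

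\begin{theorem}[Exponent $d/(2d+1)$ is necessary]\label{thm:lower}
For every $d\ge1$ there is a class $\cH_d$ whose $k$-DS dimension is at most $d$ for all $k\ge2$, and for all large $n$ a distribution $\mathcal S_n$ over $\cH_d$-realizable samples of size $n$, with the following property. For every class $\cG$ of finite Natarajan dimension, with probability $1-o(1)$ over $S\sim\mathcal S_n$,
\[
\agr(S,\cG)\le n^{1-\alpha}w(n),\qquad\text{and hence}\qquad \cov(S,\cG)\ge n^{\alpha}/w(n).
\]
\end{theorem}

The distribution $\mathcal S_n$ does not depend on $\cG$. By averaging, for any \emph{random} learnable $\cG$ there are fixed samples for which these bounds hold with probability $1-o(1)$. The matching upper bound holds for every class, with no restriction on the domain or the labels.

\begin{theorem}[Exponent $d/(2d+1)$ is sufficient]\label{thm:upper}
Let $k\ge2$, $d\ge1$ and $0<\varepsilon\le1/2$, and let $\cH$ have $k$-DS dimension at most $d$. There is a random class $\cG$ with the following guarantees.
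\begin{enumerate}
\item The DS dimension of $\cG$ is always $O_{k,d}(1/\varepsilon)$.
\item For every $n$ and every $\cH$-realizable sample $S$ of size $n$,
\[
\Pr_{\cG}\big[\cov(S,\cG)\le Cn^{\alpha+\varepsilon}\big]\ge1-C/n,
\]
where $C$ depends only on $k,d,\varepsilon$.
\end{enumerate}
\end{theorem}

If one fixed class has to serve all samples, the exponent becomes $1$.

\begin{theorem}[Deterministic covers]\label{thm:det}
Let $k\ge2$ and $d\ge1$.
\begin{enumerate}
\item For every $\cG$ of finite Natarajan dimension and all large $n$, some $\cH_d$-realizable sample $S$ of size $n$ has $\agr(S,\cG)=O((\log n)^{1/d})$. The constant depends only on $d$ and the dimension of $\cG$.
\item For every $\cH$ of $k$-DS dimension at most $d$, there is a class $\cG$ of DS dimension less than $2d+k(d+1)$ such that $\cov(S,\cG)=o(n)$ uniformly over $\cH$-realizable samples of size $n$. For $d=1$ the bound is $O_k(n/\log n)$.
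\end{enumerate}
\end{theorem}

Thus the deterministic answer for $d=1$ is $\Theta(n/\log n)$. For $d\ge2$ it is $n^{1-o(1)}$, and we do not determine the lower-order factor.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} gives definitions and states the earlier results that we use. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. In the class $\cH_d$, any $d+1$ points of a hard sample jointly encode a \emph{hint}, which gives two candidate labels for each of them. We first show that the behavior of $\cG$ on a set of points can be made to depend only on the hints inside that set. We then choose random hints so that every large part of the sample contains a pattern that $\cG$ omits.

Section~\ref{sec:upper} proves Theorem~\ref{thm:upper} by hashing examples into $r$ parts. Roughly, a point causes trouble in a part when both its label and a competing label are hashed there, which has probability about $r^{-2}$. Each point can afford to avoid its $r$ most popular competitors. Any other competitor is proposed by at most about $n^d/r$ of the $d$-subsets of the sample. The expected number of these subsets that consist of troublesome points is then about $(n^d/r)\cdot r^{-2d}$, which equals $1$ at $r=n^{\alpha}$. Section~\ref{sec:det} proves Theorem~\ref{thm:det}.

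\subsection{Other related work}

\paragraph{Covers and tuples.}
The stratification theorem of \cite{CPT} is the closest positive result. The closest negative result is by Hanneke, Moran and Waknine \cite{HMW}, who build on \cite{Pab24} to find list learnable classes that have no small covering family of list functions, and hence no bounded list compression scheme. They show that ordinary learnable classes can have the same defect, so this does not give a lower bound on $\cov$. Li, Han, Jiang and Gao \cite{LHJG} study the opposite direction, that of learning against the best tuple of hypotheses from a learnable class.

\paragraph{Sources of techniques.}
Using a hash to single out one entry of a list is familiar from list decoding with side information \cite{Gur}, and the role of shared randomness in a similar task is studied in \cite{HS}. Our encoding of hints is a form of leakage-resilient secret sharing \cite{KMS}, based on the cylinder intersections of \cite{BNS}. The induction in Lemma~\ref{lem:encode} follows the pattern of Shelah's cube lemma \cite{She}, and its conclusion resembles relative exchangeability \cite{CT}. The random hints in Section~\ref{sec:det} adapt Erd\H{o}s's lower bound on Ramsey numbers \cite{Erd}.

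\section{Preliminaries and Definitions}\label{sec:prelim}

\paragraph{Notation.}
A class is a set $\cH\subseteq\cY^{\cX}$. A \emph{sample} is a finite set of examples $(x,y)$ with distinct points $x$; repeating an example would not affect $\cov$. We identify samples with finite partial functions. A sample is \emph{$\cH$-realizable} if some $h\in\cH$ extends it. For a tuple $x$, sets $X_i$ and an index set $I$, we write $x_I=(x_i)_{i\in I}$ and $X_I=\prod_{i\in I}X_i$. Logarithms are natural.

\subsection{Dimensions and list rules}

\begin{definition}[$k$-DS dimension \cite{DS,CP}]
Two vectors are \emph{$i$-neighbors} if they differ in coordinate $i$ and nowhere else. A \emph{$k$-pseudo-cube} is a finite nonempty $F\subseteq\cY^N$ in which each vector has at least $k$ $i$-neighbors for each $i\in[N]$. The \emph{$k$-DS dimension} of $\cH$ is the supremum of the $N$ such that the restriction of $\cH$ to some $N$ points contains a $k$-pseudo-cube. We omit $k$ when it is $1$.
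\end{definition}

Deleting coordinates from a $k$-pseudo-cube leaves a $k$-pseudo-cube. Also, the $k$-DS dimension is non-increasing in $k$.

\begin{definition}[Natarajan dimension \cite{Nat}]
A \emph{box} on $I$ is a product $B=\prod_{i\in I}B_i$ of two-element sets of labels. The \emph{Natarajan dimension} of a class is the supremum of the $m$ such that its restriction to some $m$ points contains a box.
\end{definition}

A box is a pseudo-cube, so the Natarajan dimension is at most the DS dimension.

\begin{lemma}[{\cite{Nat}; see \cite[Lemma 29.4]{SB}}]\label{lem:nat}
If $F\subseteq[p]^q$ has Natarajan dimension at most $m$, then $|F|\le(qp^2)^m$.
\end{lemma}

\begin{lemma}[\cite{CP}]\label{lem:cp}
Let $\cH$ have $k$-DS dimension at most $d$, and let $\eta>0$. There are an integer $t=t(k,d,\eta)$ and deterministic rules $L,L'$, each returning lists of at most $k$ labels, such that:
\begin{enumerate}
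\item Every $\cH$-realizable sample $U$ of size $d+1$ contains an example $(x,y)$ with $y\in L(U\setminus\{(x,y)\},x)$.
\item For every $\cH$-realizable distribution $\mathcal D$, we have $\Pr_{R\sim\mathcal D^t,\,(x,y)\sim\mathcal D}[y\notin L'(R,x)]\le\eta$.
\end{enumerate}
\end{lemma}

Item 1 restates the existence of a $k$-list orientation of outdegree at most $d$ on every set of $d+1$ points \cite[Section 3.2]{CP}. Item 2 is the realizable guarantee of \cite[Theorem 2]{CP}.

\subsection{From samples to classes}

We specify classes through their samples, using the standard device of private labels \cite{DS,Pab24,HMW}.

\begin{definition}[Completion]
Let $\mathcal P$ be a family of samples. For each $P\in\mathcal P$ take a new label $\star_P$, and let $h_P$ equal $P$ on the points of $P$ and $\star_P$ elsewhere. The \emph{completion} of $\mathcal P$ is the class $\{h_P:P\in\mathcal P\}$.
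\end{definition}

\begin{lemma}\label{lem:completion}
Let $F$ be a pseudo-cube in the restriction of the completion of $\mathcal P$ to $N\ge2$ points. Then the points are distinct, and every $f\in F$ is a subsample of a member of $\mathcal P$.
\end{lemma}
\begin{proof}
If the $i$th point were repeated, there would be no $i$-neighbors. Suppose that $f_i=\star_P$, and let $j\ne i$. A $j$-neighbor of $f$ also uses $\star_P$, so both vectors are the restriction of $h_P$, which is impossible. Hence $f$ uses no private label.
\end{proof}

\begin{example}\label{ex:cp}
The motivating example of \cite{CP} is the union over $j\ge0$ of the classes
\[
\{3j+1,3j+2,3j+3\}^3\times\{2j+1,2j+2\}^{\{4,5,\dots\}}.
\]
It has infinite DS dimension and $2$-DS dimension $3$. Let $\cG$ consist of its members that are constant on $\{4,5,\dots\}$. Then $\cG$ has DS dimension at most $4$, and $\cov(S,\cG)\le2$ for every realizable $S$. Theorem~\ref{thm:lower} shows that other classes of $2$-DS dimension at most $3$ require $n^{3/7-o(1)}$ hypotheses.
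\end{example}

\section{Exponent \texorpdfstring{$d/(2d+1)$}{d/(2d+1)} is necessary}\label{sec:lower}

Fix $d\ge1$. We call a $(d+1)$-subset of $[n]$ a \emph{site}.

\subsection{Storing hints in the points}

We want points $x_1,\dots,x_n$ such that $x_U$ determines a prescribed value for every site $U$, while a set of points that does not contain $U$ is unaffected by that value. For a single site, this rests on a standard fact. A \emph{cylinder intersection} in $[Q]^{d+1}$ is a set $C_1\cap\dots\cap C_{d+1}$, where membership in $C_i$ does not depend on coordinate $i$.

\begin{lemma}\label{lem:disc}
For every finite nonempty set $\Gamma$ and every $\theta\in(0,1]$, there are $Q$ and a surjection $\psi:[Q]^{d+1}\to\Gamma$ such that, for uniform $a\in[Q]^{d+1}$, every cylinder intersection $C$ and every $\gamma\in\Gamma$,
\[
\big|\Pr[a\in C\mid\psi(a)=\gamma]-\Pr[a\in C]\big|\le\theta.
\]
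\end{lemma}

The short proof is in Appendix~\ref{app:disc}. We now treat all sites at once.

\begin{lemma}[Encoding]\label{lem:encode}
Let $\mathcal U$ be a family of sites, $\Gamma$ a finite nonempty set, $K\in\mathbb N$ and $\eta\in(0,1)$. There are finite sets $X_1,\dots,X_n$, maps $\lambda_U:X_U\to\Gamma$ for $U\in\mathcal U$, and distributions $\mu_\Lambda$ on $X_{[n]}$ for $\Lambda\in\Gamma^{\mathcal U}$, such that:
\begin{enumerate}
\item Every $x$ in the support of $\mu_\Lambda$ has $\lambda_U(x_U)=\Lambda_U$ for all $U\in\mathcal U$.
\item For any maps $\tau_I:X_I\to[K]$, $I\subseteq[n]$, there are jointly distributed $x^\Lambda\sim\mu_\Lambda$, $\Lambda\in\Gamma^{\mathcal U}$, for which the following holds with probability at least $1-\eta$. For all $I$, and all $\Lambda,\Lambda'$ that agree on the sites contained in $I$,
\[
\tau_I(x^\Lambda_I)=\tau_I(x^{\Lambda'}_I).
\]
\end{enumerate}
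\end{lemma}
\begin{proof}
We use induction on $|\mathcal U|$, for all $K$ and $\eta$ simultaneously. If $\mathcal U$ is empty, take each $X_i$ to be a singleton.

\paragraph{Construction.}
Pick $U\in\mathcal U$. Apply the induction hypothesis to $\mathcal U\setminus\{U\}$ with parameters $K^{|\Gamma|}$ and $\eta/2$, obtaining sets $X_i'$ and distributions $\mu'_\Delta$. Let $K'=\prod_{I\subseteq[n]}K^{|X'_I|}$, and take $\psi:[Q]^U\to\Gamma$ from Lemma~\ref{lem:disc} with $\theta=\eta/(2K')$. Put $X_i=X_i'\times[Q]$ for $i\in U$, and $X_i=X_i'$ otherwise. Thus an element of $X_{[n]}$ is a pair $(x',a)$ with $a\in[Q]^U$. The maps of the old sites ignore $a$, and $\lambda_U$ returns $\psi(a)$. Let $\nu_\gamma$ be uniform on $\psi^{-1}(\gamma)$. For $\Lambda=(\Delta,\gamma)$, where $\gamma=\Lambda_U$, set $\mu_\Lambda=\mu'_\Delta\times\nu_\gamma$. Item 1 holds.

\paragraph{Coupling the new coordinates.}
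Given the maps $\tau_I$, let $\Phi(a)$ be the tuple of functions
\[
\Phi(a)=\big(\tau_I(\,\cdot\,,a_{I\cap U}):X_I'\to[K]\big)_{I\not\supseteq U}.
\]
It takes at most $K'$ values. Each of its entries ignores some coordinate of $a$, so its level sets are cylinder intersections. By Lemma~\ref{lem:disc},
\[
\sum_v\min_\gamma\nu_\gamma(\Phi=v)\ge1-K'\theta=1-\eta/2.
\]
Hence there are jointly distributed $a^\gamma\sim\nu_\gamma$ such that all the $\Phi(a^\gamma)$ coincide with probability at least $1-\eta/2$.

\paragraph{Coupling the old coordinates.}
Condition on $(a^\gamma)_\gamma$, and apply the induction hypothesis to the maps
\[
\tau'_I(x'_I)=\big(\tau_I(x'_I,a^\gamma_{I\cap U})\big)_{\gamma\in\Gamma},
\]
which take at most $K^{|\Gamma|}$ values. This gives random tuples $u^\Delta\in X'_{[n]}$. The conditional law of $u^\Delta$ is always $\mu'_\Delta$, so $x^{(\Delta,\gamma)}=(u^\Delta,a^\gamma)$ has law $\mu_{(\Delta,\gamma)}$.

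Both couplings succeed with probability at least $1-\eta$. In that case, the second one ensures that $\tau_I(x_I^{(\Delta,\gamma)})$ depends only on $\gamma$ and on the values of $\Delta$ at sites inside $I$. The first one ensures that it does not depend on $\gamma$ when $U\not\subseteq I$.
\end{proof}

\subsection{The hard class}

Let $n\ge d+1$ and $p\ge2$. Apply Lemma~\ref{lem:encode} to the family of all sites, with $K=2^{p^n}$, with $\eta=1/n$, and with $\Gamma$ the set of $(d+1)$-tuples of subsets of $[p]$ of size at most two. We read $\Lambda_U$ as a \emph{hint} that gives a list $\Lambda_U(i)$ for each $i\in U$. A \emph{plan} is a pair $(y,\Lambda)$, where $y\in[p]^n$ and $y_i\in\Lambda_U(i)$ whenever $i\in U$.

Make all the resulting sets $X_i$, over all $n,p,i$, disjoint, and let $\cX$ be their union. Define $\cH_d$ to be the completion of the family of all samples
\[
S(x,y)=\{(x_i,y_i):i\in[n]\},
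\]
over all $n,p$, all $x\in X_{[n]}$, and all $y$ such that $\big(y,(\lambda_U(x_U))_U\big)$ is a plan. The domain and the label space are countable.

\begin{lemma}\label{lem:dim}
For every $k\ge2$, the $k$-DS dimension of $\cH_d$ is at most $d$.
\end{lemma}
\begin{proof}
Suppose that there is a $2$-pseudo-cube on $d+1$ points. By Lemma~\ref{lem:completion}, each of its vectors is a subsample of some $S(x,y)$. The points determine $n$, $p$, the site $U$ and the hint $\lambda_U(x_U)$. So each coordinate takes at most two values, whereas a $2$-pseudo-cube needs three.
\end{proof}

Next we replace an arbitrary class $\cG$ by a finite combinatorial object. Fix $m$ with $d+1\le m\le n$.

\begin{definition}[Corner rules and traps]
A \emph{corner rule} $\omega$ selects a vector $\omega(I,B)\in B$ for every $m$-set $I\subseteq[n]$ and every box $B\subseteq[p]^I$. An $m$-set $I$ is a \emph{trap} for the plan $(y,\Lambda)$ if there is a box $B$ on $I$ such that
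\[
y_I=\omega(I,B)\qquad\text{and}\qquad\Lambda_U(i)=B_i\ \text{ for all sites $U\subseteq I$ and all $i\in U$.}
\]
\end{definition}

\begin{lemma}[No hypothesis fits a trap]\label{lem:trap}
Let $\cG$ have Natarajan dimension less than $m$. There are random $x^\Lambda\sim\mu_\Lambda$ and a random corner rule $\omega$, jointly distributed, for which the following holds with probability at least $1-1/n$. For every plan $(y,\Lambda)$ and every trap $I$ for it, no $g\in\cG$ has $g(x_i^\Lambda)=y_i$ for all $i\in I$.
\end{lemma}
\begin{proof}
Let $\tau_I(x_I)=\cG|_{x_I}\cap[p]^I$. This map takes at most $K$ values, so Lemma~\ref{lem:encode} provides the $x^\Lambda$. For each $(I,B)$, fix hints $\Lambda^{I,B}$ with $\Lambda^{I,B}_U(i)=B_i$ for all $U\subseteq I$ and $i\in U$. The restriction of $\cG$ to $m$ points contains no box, so we can choose
\[
\omega(I,B)\in B\setminus\tau_I\big(x_I^{\Lambda^{I,B}}\big).
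\]
If $I$ is a trap for $(y,\Lambda)$ with box $B$, then $\Lambda$ and $\Lambda^{I,B}$ agree inside $I$. When the coupling succeeds, it follows that $y_I=\omega(I,B)\notin\tau_I(x^\Lambda_I)$.
\end{proof}

\subsection{The hard samples}

Let $n$ be large, write $w=w(n)$, and set
\[
s=\lceil n^{1-\alpha}w\rceil,\qquad p=\lceil e^2n/s\rceil,\qquad M=\lceil sw\rceil,\qquad\beta=(p-1)/s.
\]
We have $\beta\le e^2n/s^2$ and $(1-\alpha)(2d+1)=d+1$. Therefore, for large $n$,
\begin{equation}\label{eq:overlap}
M\beta^{d+1}\le2e^{2d+2}\,\frac{w\,n^{d+1}}{s^{2d+1}}\le2e^{2d+2}w^{-2d}\le1.
\end{equation}
Draw a random plan in three stages.
\begin{enumerate}
\item Choose $y\in[p]^n$ uniformly.
\item Independently for each $j\in[M]$ and $i\in[n]$, let $z_j(i)$ equal each label of $[p]\setminus\{y_i\}$ with probability $1/s$, and leave it undefined with the remaining probability $1-\beta$. \emph{Block $j$} is the set of $i$ for which $z_j(i)$ is defined.
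\item Independently for each site $U$, choose a uniformly random block $j$ among those containing $U$, and set $\Lambda_U(i)=\{y_i,z_j(i)\}$ for $i\in U$. If no block contains $U$, set $\Lambda_U(i)=\{y_i\}$.
\end{enumerate}
Let $\mathcal S_n$ be the law of $S(x,y)$, where $x\sim\mu_\Lambda$ given the plan.

\begin{lemma}[Every large set contains a trap]\label{lem:random}
Fix $m\ge d+1$. For every corner rule $\omega$, with probability $1-o(1)$ every $s$-subset of $[n]$ contains a trap for the random plan. The $o(1)$ term is uniform in $\omega$.
\end{lemma}
\begin{proof}
Let $q=\lceil4m\log n\rceil$. We expose the three stages in turn, using that $w$ grows faster than every fixed power of $q$.

\paragraph{Stage 1: many subsets are corners.}
Call an $m$-set $I$ \emph{marked} if $y_I=\omega(I,B)$ for some box $B$. Call a $q$-set \emph{clean} if it has no marked subset. For a fixed $q$-set $W$, the labelings $y_W$ that make it clean have Natarajan dimension less than $m$, since they omit a vector from every box on $m$ coordinates. By Lemma~\ref{lem:nat} there are at most $(qp^2)^m\le n^{3m}$ of them. The expected number of clean $q$-subsets of $[n]$ is therefore at most
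\[
\binom nq\frac{n^{3m}}{p^q}\le\binom sq\Big(\frac{en}{sp}\Big)^qn^{3m}\le\binom sq e^{-q}n^{3m}\le\binom sq n^{-m}.
\]
By Markov's inequality, with probability $1-o(1)$ there are at most $\frac12\binom sq$ of them. Fix such a $y$. In every $s$-set $A$, at least half of the $q$-subsets contain a marked set. A $q$-set has at most $q^m$ subsets of size $m$, so at least a $1/(2q^m)$ fraction of the $m$-subsets of $A$ are marked.

\paragraph{Stage 2: many blocks supply the right box.}
For each marked $I$, fix a box $B^I$ with $y_I=\omega(I,B^I)$. Say that block $j$ \emph{captures} $I$ if it contains $I$ and $\{y_i,z_j(i)\}=B^I_i$ for all $i\in I$. This has probability $s^{-m}$.

Fix an $s$-set $A$, and let $Z$ count the marked subsets of $A$ captured by a given block. Then
\[
\E Z\ge\frac1{2q^m}\binom sm s^{-m}\ge\frac1{2(qm)^m}.
\]
At most $\binom mh s^{m-h}$ marked sets $I'\subseteq A$ meet a given $I$ in exactly $h$ elements. Given that $I$ is captured, each of them is captured with probability at most $s^{-(m-h)}$. Summing over $h$ gives $\E Z^2\le2^m\,\E Z$, and so
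\[
\Pr[Z>0]\ge\frac{(\E Z)^2}{\E Z^2}\ge\rho,\qquad\text{where }\rho=\frac1{2(2qm)^m}.
\]
The blocks are independent. By a Chernoff bound, at least $\rho M/2$ of them capture a marked subset of $A$, except with probability $e^{-\rho M/8}\le n^{-2s}$. So with probability $1-o(1)$, this holds for all of the at most $n^s$ sets $A$.

By \eqref{eq:overlap}, a given site lies in $q$ or more blocks with probability at most $\binom Mq\beta^{(d+1)q}\le1/q!$. Since $n^{d+1}/q!\to0$, with probability $1-o(1)$ every site lies in fewer than $q$ blocks. Fix an outcome of Stage 2 with both properties.

\paragraph{Stage 3: some block supplies all the hints.}
Fix $A$. For each block $j$ that captures a marked subset of $A$, choose one such subset $I_j$. Say that $j$ and $j'$ \emph{conflict} if $I_j$ and $I_{j'}$ contain a common site. Such a site lies in both blocks, and $I_j$ contains at most $2^m$ sites. Hence $j$ conflicts with at most $2^mq$ indices, including itself. We can therefore select at least $\rho M/(2^{m+1}q)$ indices with no conflicts between them.

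If every site in $I_j$ chooses block $j$, then $I_j$ is a trap. This has probability at least $q^{-2^m}$, and these events are independent for the selected indices. Thus $A$ contains no trap with probability at most
\[
\exp\Big(-\frac{\rho M}{2^{m+1}q^{2^m+1}}\Big)\le n^{-2s}
\]
for large $n$. A union bound over $A$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:dim} bounds the dimension of $\cH_d$. Given $\cG$, choose $m\ge d+1$ larger than its Natarajan dimension. Draw $\omega$ and all the $x^\Lambda$ as in Lemma~\ref{lem:trap}, and draw the random plan $(y,\Lambda)$ independently of them. Then $S(x^\Lambda,y)$ has law $\mathcal S_n$. By Lemmas~\ref{lem:trap} and~\ref{lem:random}, with probability $1-o(1)$ every $s$-set contains a trap, and no member of $\cG$ is correct on a whole trap. In that case the agreement is at most $s-1\le n^{1-\alpha}w$.
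\end{proof}

\section{Exponent \texorpdfstring{$d/(2d+1)$}{d/(2d+1)} is sufficient}\label{sec:upper}

We now prove Theorem~\ref{thm:upper}. We define a local configuration that occurs in every large pseudo-cube, but is unlikely to occur in a hashed part of a fixed sample. The class $\cG$ is obtained by forbidding it.

Let $\eta=1/(4(d+1)^2)$, and take $t,L,L'$ from Lemma~\ref{lem:cp}. Set
\[
J=\lceil2/\varepsilon\rceil,\qquad u=\Big\lceil\frac{t+d+3}{2d\varepsilon}\Big\rceil,
\]
and let $N$ be the least positive integer such that
\begin{equation}\label{eq:N}
\frac{t+2J}{N}\le\eta\qquad\text{and}\qquad N-1>2(d+1)d^2u.
\end{equation}
Then $N=O_{k,d}(1/\varepsilon)$.

Give every pair $(x,y)\in\cX\times\cY$ an independent uniform hash $\chi(x,y)\in[0,1)^J$. Each event that we consider depends on finitely many of these values. For a sample $P$, let $\hull(P)$ be the smallest product of closed intervals that contains the hashes of its examples. For $(x,y)\in P$, a label $z\ne y$ is a \emph{twin at $x$ in $P$} if $\chi(x,z)\in\hull(P)$.

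\begin{definition}[Ambiguous sample]\label{def:amb}
An $\cH$-realizable sample $P$ of size $N$ is \emph{ambiguous} if there are a sequence $R\in P^t$, an example $(x_0,y_0)\in P$, a twin $z_0$ at $x_0$ in $P$, and pairwise disjoint $d$-subsets $T_1,\dots,T_u$ of $P\setminus\{(x_0,y_0)\}$ such that:
\begin{enumerate}
\item $z_0\in L(T_i,x_0)$ for every $i\in[u]$.
\item For every $(x,y)\in T_1\cup\dots\cup T_u$, the list $L'(R,x)$ contains a twin at $x$ in $P$.
\end{enumerate}
\end{definition}

Let $\cG$ be the completion of the family of $\cH$-realizable samples that have no ambiguous subsample. It depends on $\chi$, but not on the sample to be covered or on its size.

\subsection{Bounding the DS dimension}

\begin{lemma}\label{lem:ds}
For every choice of $\chi$, the DS dimension of $\cG$ is less than $N$.
\end{lemma}
\begin{proof}
Otherwise the restriction of $\cG$ to some set $V$ of $N$ points contains a pseudo-cube $F$. By Lemma~\ref{lem:completion}, every $f\in F$ is an $\cH$-realizable sample that is not ambiguous. We will find one that is ambiguous.

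For $x\in V$, group the members of $F$ by their values outside $x$. Every group has at least two members. Permuting each group cyclically gives a permutation $\varphi_x$ of $F$ that sends each $f$ to an $x$-neighbor. Write $z_f(x)=(\varphi_xf)(x)$, so that $z_f(x)\ne f(x)$.

Choose independently and uniformly a member $f\in F$, a sequence $\xi\in V^t$, and a tuple $(x_0,\dots,x_d)$ of distinct points of $V$. Let $f|_\xi$ be the sequence $\xi$ labeled by $f$. Call $x$ \emph{good} if $z_f(x)$ is a twin at $x$ in $f$ and belongs to $L'(f|_\xi,x)$.

Fix $0\le i\le d$, and put $f'=\varphi_{x_i}f$. Then $f'$ is uniform on $F$, and is independent of $\xi$ and of the tuple. Since $f$ and $f'$ agree outside $x_i$, the point $x_i$ is good unless one of the following happens.
\begin{itemize}
\item The point $x_i$ occurs in $\xi$. This has probability at most $t/N$.
\item We have $f'(x_i)\notin L'(f'|_\xi,x_i)$. This has probability at most $\eta$, by item 2 of Lemma~\ref{lem:cp} applied to the uniform distribution on $f'$.
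\item The hash of $(x_i,f'(x_i))$ lies outside the hull of the other $N-1$ examples of $f'$. It must then be the strict maximum or strict minimum in one of the $J$ coordinates. At most $2J$ examples of $f'$ are of this kind, so the probability is at most $2J/N$.
\end{itemize}
By \eqref{eq:N}, each $x_i$ is good with probability at least $1-2\eta$.

Let $T=\{x_1,\dots,x_d\}$ and $f'=\varphi_{x_0}f$. The condition
\begin{equation}\label{eq:proposes}
z_f(x_0)\in L(f|_T,x_0)
\end{equation}
says that $f'(x_0)\in L(f'|_T,x_0)$. Given $f'$ and the set $T\cup\{x_0\}$, the point $x_0$ is uniform in that set. By item 1 of Lemma~\ref{lem:cp}, condition \eqref{eq:proposes} has probability at least $1/(d+1)$. Therefore, with probability at least
\[
\frac1{d+1}-2\eta(d+1)=\frac1{2(d+1)},
\]
condition \eqref{eq:proposes} holds and all of $x_0,\dots,x_d$ are good.

Fix $f,\xi,x_0$ for which this happens for at least a $1/(2(d+1))$ fraction of the $d$-subsets $T$ of $V\setminus\{x_0\}$. Any set of at most $ud$ points meets at most a $ud^2/(N-1)$ fraction of these $d$-subsets, which is smaller by \eqref{eq:N}. So we can greedily choose $u$ disjoint such sets $T$. Labeled by $f$, and together with $R=f|_\xi$ and $z_0=z_f(x_0)$, they show that $f$ is ambiguous.
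\end{proof}

\subsection{Covering a sample}

\begin{lemma}\label{lem:cover}
Let $S$ be an $\cH$-realizable sample of size $n$, and let $r=\lceil n^{\alpha+\varepsilon}\rceil$. Then $\cov(S,\cG)\le Jr$ with probability at least $1-(k^J+Jk^{du+1})/n$.
\end{lemma}
\begin{proof}
Note that $r\le n$. Split $[0,1)$ into $r$ equal intervals, and let $c_j(x,y)\in[r]$ be the index of the interval containing the $j$th coordinate of $\chi(x,y)$. These colors are independent and uniform.

\paragraph{The parts.}
For $(x,y)\in S$ and $z\ne y$, define
\[
\mathcal T(x,z)=\big\{T\subseteq S\setminus\{(x,y)\}:\ |T|=d,\ z\in L(T,x)\big\}.
\]
Call $z$ \emph{popular at $x$} if $|\mathcal T(x,z)|>n^{d-\alpha}$. This does not depend on $\chi$. Since $\sum_z|\mathcal T(x,z)|\le kn^d$, at most $kn^\alpha$ labels are popular at $x$.

Call $(x,y)$ \emph{$j$-safe} if $c_j(x,z)\ne c_j(x,y)$ for every $z$ that is popular at $x$. This fails with probability at most $kn^\alpha/r\le kn^{-\varepsilon}$, independently for different $j$. Except with probability $n(kn^{-\varepsilon})^J\le k^J/n$, every example is $j$-safe for some $j$. In that case $S$ is the union of the $Jr$ parts
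\[
S_{j,c}=\{(x,y)\in S:\ (x,y)\text{ is $j$-safe and }c_j(x,y)=c\}.
\]

\paragraph{No part contains an ambiguous sample.}
Suppose that $P\subseteq S_{j,c}$ is ambiguous, with witnesses as in Definition~\ref{def:amb}. The $j$th side of $\hull(P)$ lies in interval $c$, so every twin $z$ at a point $x$ in $P$ has $c_j(x,z)=c$. Because $(x_0,y_0)$ is $j$-safe, $z_0$ is not popular at $x_0$. We conclude that:
\begin{enumerate}
\item[(a)] $T_1,\dots,T_u$ are disjoint members of $\mathcal T(x_0,z_0)$, and $|\mathcal T(x_0,z_0)|\le n^{d-\alpha}$.
\item[(b)] For each of the $du$ examples $(x,y)\in T_1\cup\dots\cup T_u$, some $z\in L'(R,x)\setminus\{y\}$ has $c_j(x,z)=c_j(x,y)=c$.
\end{enumerate}
Condition (a) does not involve $\chi$. There are $Jr$ choices of $(j,c)$, $n^t$ choices of $R$, $n$ choices of $x_0$, and at most $kn^d$ choices of $z_0$ with $\mathcal T(x_0,z_0)$ nonempty. For each of them, at most $n^{(d-\alpha)u}$ sequences $T_1,\dots,T_u$ satisfy (a).

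For a fixed choice, the $du$ requirements in (b) concern distinct points, so they are independent. Each has probability at most $k/r^2$. The probability that some part contains an ambiguous sample is thus at most
\[
Jk\,n^{t+d+2}\big(n^{d-\alpha}\,k^d\,r^{-2d}\big)^u\le Jk^{du+1}\,n^{t+d+2-2d\varepsilon u}\le\frac{Jk^{du+1}}n.
\]
Here we used $d-\alpha-2d\alpha=0$ and the choice of $u$. Outside this event, each part extends to a hypothesis in $\cG$.
\end{proof}

Lemmas~\ref{lem:ds} and~\ref{lem:cover} together prove Theorem~\ref{thm:upper}.

\section{Deterministic covers}\label{sec:det}

If the sample may depend on $\cG$, Ramsey's theorem \cite{Ram} supplies labels that $\cG$ can tell apart only by their order. This defeats hashing.

\begin{proof}[Proof of Theorem~\ref{thm:det}, item 1]
Let $m\ge d+1$ exceed the Natarajan dimension of $\cG$, and let $p$ be sufficiently large in terms of $n$ and $m$. Fix $\omega$ and tuples $x^\Lambda$ for which the conclusion of Lemma~\ref{lem:trap} holds.

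Labels $b_1<\dots<b_{2m}$ in $[p]$ and a set $I=\{i_1<\dots<i_m\}$ define a box with $B_{i_j}=\{b_{2j-1},b_{2j}\}$. Let $\sigma_I\in\{\text{lower},\text{upper}\}^I$ record which label $\omega(I,B)$ takes in each coordinate. Color $\{b_1,\dots,b_{2m}\}$ by the tuple $(\sigma_I)_I$. The number of colors depends only on $n$ and $m$. By Ramsey's theorem there are $3n$ labels
\[
a_1^-<y_1<a_1^+<a_2^-<y_2<a_2^+<\dots<a_n^-<y_n<a_n^+
\]
all of whose $2m$-subsets have the same color $(\sigma_I)_I$.

Independently for each site $U$ and each $i\in U$, let $\Lambda_U(i)$ be $\{a_i^-,y_i\}$ or $\{y_i,a_i^+\}$ with equal probability. Then $(y,\Lambda)$ is a plan. An $m$-set $I$ is a trap whenever, for all $U\subseteq I$ and $i\in U$, the label $y_i$ has position $\sigma_I(i)$ in $\Lambda_U(i)$. This has probability $2^{-(d+1)\binom m{d+1}}$.

Let $A\subseteq[n]$ have size $s\ge m$. Greedily, we can choose at least
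\[
\frac{\binom sm}{\binom m{d+1}\binom{s-d-1}{m-d-1}}=\frac{\binom s{d+1}}{\binom m{d+1}^2}
\]
subsets of $A$ of size $m$, no two of which contain a common site. Their events are independent. So $A$ contains no trap with probability at most $\exp(-cs^{d+1})$, where $c=c(d,m)>0$. If $cs^d>\log n$, a union bound over the at most $n^s$ sets $A$ gives hints $\Lambda$ for which every $s$-set contains a trap. The sample $S(x^\Lambda,y)$ then has agreement less than $s$, and we may take $s=O((\log n)^{1/d})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}, item 2]
Fix linear orders on $\cX$ and $\cY$. By Lemma~\ref{lem:cp}, we can color each realizable sample of size $d+1$ with a pair $(j,i)\in[d+1]\times[k]$ such that the label of its $j$th point is the $i$th entry of the list that $L$ predicts from the other $d$ examples. Call a realizable sample \emph{homogeneous} if all its subsamples of size $d+1$ have the same color. Let $\cG$ be the completion of the family of homogeneous samples.

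Consider a pseudo-cube of $\cG$ on $N>2d$ points. Its members are homogeneous by Lemma~\ref{lem:completion}. Each is determined by its color $(j,i)$ and its labels on the first $d$ and last $d$ points. Indeed, the label of any other point is the $i$th entry of the list predicted from the first $j-1$ and the last $d+1-j$ examples. Now take one member, and one neighbor of it in each of the $N-2d$ middle directions. These $N-2d+1$ vectors are distinct and agree on the outer points, so their colors are distinct. Hence $N<2d+k(d+1)$.

By Ramsey's theorem, every realizable sample of size at least $\sqrt n$ has a homogeneous subsample of size $h(n)$, where $h(n)\to\infty$ depends only on $k$ and $d$. Given $S$ of size $n$, remove such subsamples until fewer than $\sqrt n$ examples remain, and cover those one at a time. This gives $\cov(S,\cG)\le n/h(n)+\sqrt n=o(n)$. For $d=1$ we are coloring the edges of a complete graph with $2k$ colors. Then $(2k)^{2kh}$ vertices suffice for a monochromatic clique of size $h$, and so $h(n)=\Omega_k(\log n)$.
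\end{proof}

\appendix
\section{Random functions and cylinder intersections}\label{app:disc}

We prove Lemma~\ref{lem:disc}. Choose the values of $\psi$ independently and uniformly from $\Gamma$, and put $\theta'=\theta/(4|\Gamma|)$. For fixed $C$ and $\gamma$, Hoeffding's inequality shows that
\begin{equation}\label{eq:disc}
\Big|\Pr_a[a\in C,\ \psi(a)=\gamma]-\frac{\Pr_a[a\in C]}{|\Gamma|}\Big|\le\theta'
\end{equation}
fails with probability at most $2\exp(-2\theta'^2Q^{d+1})$ over $\psi$. There are at most $2^{(d+1)Q^d}$ cylinder intersections. So for large $Q$, some $\psi$ satisfies \eqref{eq:disc} for all $C$ and $\gamma$.

Taking $C=[Q]^{d+1}$ shows that $\Pr[\psi(a)=\gamma]$ is within $\theta'$ of $1/|\Gamma|$. In particular it is at least $1/(2|\Gamma|)$, and $\psi$ is surjective. Consequently, for every $C$ and $\gamma$,
\[
\big|\Pr[a\in C\mid\psi(a)=\gamma]-\Pr[a\in C]\big|\le\frac{2\theta'}{1/(2|\Gamma|)}=\theta,
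\]
as claimed. \qed

\end{document}
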